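# The Size of Folding Networks for Approximation in Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer proved that folding networks approximate every measurable function on real-labeled trees in probability. For Lipschitz functions and accuracy ε, the recursive part of her construction has order 1/ε neurons. We show that, for fan-out k and the same kind of activation, a single layer of $\exp((1+o(1))\sqrt{2\ln k\,\ln(1/\varepsilon)})$ neurons suffices, whatever the height of the trees. More generally, encoding dimension l and w neurons suffice once $\ln(2l)\ln(2w)$ exceeds a constant multiple of $\ln(1/\varepsilon)$. Up to the constant, this condition is also necessary for piecewise polynomial activations with arbitrary weights, and for the standard sigmoid when the weights and the slope of the output map have polynomial bit length.

## 1. Introduction

A folding network reads a tree from the leaves to the root. At each node the same network g compresses the label and the codes of the subtrees into a new code, and a second network h turns the final code into an output. Since g is evaluated once per node, its size governs the cost of reading a tree.

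Hammer [5, Theorem 2] showed that such networks are universal approximators in probability, with codes of dimension 2 and O(log k) layers in g. Her construction quantizes each label immediately, which takes order 1/ε neurons for a Lipschitz function. She also observed that the hidden layers of g can be removed if no bound on the code dimension is required. Later work obtained scalar states for graph neural networks [3, 13]. For stacked recurrent networks on sequences, minimal widths at unlimited depth [11, 14] and approximation rates at fixed input length [8] are known. To our knowledge, none of this work determines how large g has to be.

We answer this question by distributing the quantization of a label over its ancestors. A label which is still being quantized occupies part of the code, and in a tree the number of such labels grows exponentially with the delay. Balancing the two costs gives a recursive part *without hidden layers* whose size is *smaller than every power of* 1/ε and *independent of the height*. The same construction without delay gives Hammer's theorem with encoding dimension 1. We then prove lower bounds, which show that the resulting trade-off between encoding dimension and size has the right order. Throughout, only the neurons of g are counted. As in [5], the size of h is unrestricted.

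## 2. The architecture

Fix $k\ge2$ and $m\ge1$. A tree is either nil, of height 0, or $a(t_1,\dots,t_k)$ with a label $a\in\mathbb R^m$ and subtrees $t_i$. Sequences are included as trees in which only $t_1$ may be nonempty. Nodes are addressed by words $u$ over $\{1,\dots,k\}$, the root by the empty word.

The distance of two trees of equal structure is the largest difference of corresponding label coefficients. Trees of different structure have distance ∞. Measurability refers to the Borel sets of this space. We write $|\cdot|$ for the maximum norm and use it for Lipschitz constants. Implicit constants depend only on $k$, $m$ and the activation.

**Definition 1** *A **folding network** with activation σ computes $h\circ\tilde g_y$, where $y\in\mathbb R^l$ and*
$$\tilde g_y(\mathrm{nil})=y,\qquad \tilde g_y(a(t_1,\dots,t_k))=g(a,\tilde g_y(t_1),\dots,\tilde g_y(t_k)).$$
*The recursive part $g$ has $w$ neurons in $L$ layers. Each neuron applies σ to an affine function of the preceding layer, or of the input in the first layer. The last layer has $l$ neurons, and $l$ is the **encoding dimension**. The map $h$ is a feedforward network with activation σ and linear outputs.*

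Thus $l\le w$, and $l=w$ if $g$ has no hidden layer. Call σ **admissible** if it is monotone, has limits 0 at −∞ and 1 at +∞, and is $C^2$ with nonzero second derivative near some point. These are the conditions used in [5]. They hold for $\mathrm{sgd}(x)=1/(1+e^{-x})$.

The **magnitude** of a sigmoidal network is the least $W\ge3$ which bounds both the absolute weights of $g$ and the Lipschitz constant of $h$ on $[0,1]^l$. It places no restriction on the biases or on $y$.

**Definition 2** *Let $f$ map trees to $\mathbb R^n$, let $P$ be a probability measure on trees, and let $\varepsilon,\delta\in(0,1)$. An integer $q\ge2$ is a **resolution** for these data if there are $T\ge1$, $B>0$ and a measurable set $K$ of trees of height at most $T$ with labels in $[-B,B]^m$, such that $P(K)>1-\delta/2$ and $|f(t)-f(t')|\le\varepsilon/2$ for all $t,t'\in K$ of distance at most $4B/q$.*

Every measurable $f$ has a resolution: Lusin's theorem gives a compact $K$ of the required probability on which $f$ is uniformly continuous.

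Let $\mathcal F$ be the class of 1-Lipschitz functions from trees with labels in $[-1,1]^m$ to $[-1,1]$. For $f\in\mathcal F$, the number $q=\lceil8/\varepsilon\rceil$ is a resolution for every δ and every $P$ on these trees, even if the height is unbounded.

## 3. Approximation in probability

**Theorem 3** *Let σ be admissible, let $f$ be measurable, and let $q$ be a resolution for $f,P,\varepsilon,\delta$. For an integer $d\ge1$ put*
$$l_d=1+m\,\frac{k^{d-1}-1}{k-1},\qquad w_d=d\,k^{(d-1)/2}q^{1/d}+k^d .$$
*There is a folding network with*
$$P\big(|f-h\circ\tilde g_y|>\varepsilon\big)<\delta$$
*in which $h$ has one hidden layer and $g$ has $O(w_d)$ neurons. Either of the following can be required:*

*(a) The encoding dimension is $l_d$, and $g$ has $L_0=2+\lceil\log_2(k+1)\rceil$ layers.*

*(b) $g$ has no hidden layer.*

*Suppose further that $\sigma=\mathrm{sgd}$, $f\in\mathcal F$, $\delta=\varepsilon$, $q=\lceil8/\varepsilon\rceil$, and $P$ is concentrated on height at most $T$. Then in both cases one can achieve $\ln W\le(k^Tw_d)^{A_0}$, where $A_0$ depends only on $k$ and $m$.*

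**Proof:** We first build $g$ from the gates $x$, $x^2$ and $H(x)=1_{x\ge0}$, and afterwards replace them by σ-neurons. This plan and the replacement in the fourth step are taken from [5]. Extracting digits by thresholds is a standard device, see e.g. [2].

*First step: the grid.* For $0\le j<d$ let $q_j=\lceil k^{(d-1)/2-j}q^{1/d}\rceil$, and put $Q=\prod_jq_j$. Then
$$Q\ge q,\qquad \sum_{j<d}k^jq_j\le w_d .$$
Normalize each label coefficient by $x\mapsto(x+B)/(4B)+\theta$ with $\theta\in(0,1/2)$, and put $\alpha=\delta/(8mk^TQ)$.

For uniformly random θ, a given coefficient lands within α of $Q^{-1}\mathbb Z$ with probability at most $4\alpha Q$. A tree in $K$ has fewer than $mk^T$ coefficients. By Fubini's theorem we can fix θ such that $P(K')>1-\delta$, where $K'$ consists of the trees in $K$ whose normalized coefficients all have distance at least α from $Q^{-1}\mathbb Z$.

Two trees of $K'$ belong to the same *cell* if they have the same structure and $\lfloor Qx\rfloor=\lfloor Qx'\rfloor$ for all corresponding normalized coefficients. There are finitely many cells, and $f$ varies by at most ε/2 on each.

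*Second step: delayed quantization.* For $x\in[0,1)$ put $x^{(0)}=x$ and
$$b_j(x)=\lfloor q_jx^{(j)}\rfloor=\sum_{\nu=1}^{q_j-1}H(q_jx^{(j)}-\nu),\qquad x^{(j+1)}=q_jx^{(j)}-b_j(x).$$
The digits $b_0(x),\dots,b_{d-1}(x)$ determine $\lfloor Qx\rfloor$. Let $x_{u,\mu}(t)$ be the μth normalized coefficient at address $u$, or 0 if that node is absent. We keep the $l_d-1$ registers
$$r_{u,\mu}(t)=x_{u,\mu}(t)^{(|u|+1)},\qquad |u|\le d-2,\quad 1\le\mu\le m,$$
which vanish at nil.

Let $t=a(t_1,\dots,t_k)$ and $|u|=j<d$. The number $x_{u,\mu}(t)^{(j)}$ is available at the root: it is the normalized $a_\mu$ if $j=0$, and it is $r_{u',\mu}(t_i)$ if $u=iu'$. Feed it into one identity gate and the $q_j-1$ threshold gates above. This gives a single layer of at most $mw_d$ gates. All registers $r_{u,\mu}(t)$ and all digits $b_{|u|}(x_{u,\mu}(t))$ with $|u|<d$ are linear functions of its outputs. When a tree of $K'$ is processed, every argument of $H$ has modulus at least α.

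Read these digits as one mixed radix integer $\beta(t)\in\{0,\dots,M-1\}$, where $M=\prod_jq_j^{mk^j}$. This too is a linear function of the gate outputs. Let $t^\circ$ be the tree obtained by labeling each node of $t$ with the value of β on the subtree rooted there. Digit $b_j$ of a coefficient is then recorded at the $j$th ancestor of its node, if that ancestor exists. We claim:

(∗) If $t,t'\in K'$ lie in different cells, then $t^\circ\ne t'^\circ$ or some register $r_{u,\mu}$ differs by at least 2α.

Indeed, assume $t^\circ=t'^\circ$. Then the structures agree, and some corresponding coefficients $x,x'$ at an address $u$ satisfy $\lfloor Qx\rfloor\ne\lfloor Qx'\rfloor$. Their digits $b_j$ agree for $j\le\min(|u|,d-1)$. Hence $|u|\le d-2$, and their registers differ by $q_0\cdots q_{|u|}\,|x-x'|\ge2\alpha$.

*Third step: an integer $c(t)$ which determines $t^\circ$.* For (a), note that $(x,x')\mapsto(x+x')^2+x$ is injective on pairs of nonnegative integers. A balanced composition of depth $\lceil\log_2(k+1)\rceil$ gives an injection π on $(k+1)$-tuples. Put $c(\mathrm{nil})=0$ and
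$$c(t)=1+\pi(\beta(t),c(t_1),\dots,c(t_k)).$$
Identity gates carry values between layers, and a last layer of $l_d$ identity gates outputs $c$ and the $r_{u,\mu}$. This takes $L_0$ layers and $O(w_d)$ gates.

For (b), the update must be quadratic in the registers of the subtrees. With indeterminates $\xi_1,\dots,\xi_k,\eta$, put $e_i(\mathrm{nil})=\xi_i$, $c(\mathrm{nil})=0$, and
$$e_i(t)=\Big(\sum_{j=1}^ke_i(t_j)\Big)^2,\qquad c(t)=\sum_{i=1}^ke_i(t_i)+\eta\Big(\beta(t)+\sum_{i=1}^ke_i(t_i)\,c(t_i)\Big).$$
Let $t$ have height $T'$. By induction, $e_i(t)$ is a polynomial in $\xi_i$ alone, of degree $2^{T'}$ and without constant term. Also $c(t)$ has degree less than $2^{T'}$ in each $\xi_i$, and total degree at most $2^{T'+1}$.

The polynomial $c(t)$ determines $t^\circ$. It is zero only for nil. Otherwise, setting $\eta=0$ reveals every $e_i(t_i)$, and hence the heights of the $t_i$ and the polynomial $\beta(t)+\sum_ie_i(t_i)c(t_i)$. Choose $i$ with $t_i$ of maximal height. All other summands have smaller degree in $\xi_i$ than $e_i(t_i)$. Division with remainder by $e_i(t_i)$ therefore has quotient $c(t_i)$. Subtract this summand and repeat with the remaining indices. We obtain all $c(t_i)$ and finally $\beta(t)$, and induction applies.

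There are at most $(M+1)^{k^T}$ trees $t^\circ$ of height at most $T$. The product of the pairwise differences of their polynomials is nonzero and has degree at most $G=2^{T+1}(M+1)^{2k^T}$. It is thus nonzero at some point of $\{0,\dots,G\}^{k+1}$. Substitute this point for $(\xi,\eta)$. Then $c(t)$ is an integer which determines $t^\circ$ up to height $T$.

Since $4xx'=(x+x')^2-(x-x')^2$, it suffices to add $3k+1$ gates to the layer of the second step to make all registers $r,c,e$ linear in its outputs. Take these outputs as the state, and absorb the linear map into the weights of the parent. The state of nil has $\xi_i$ at the gate for $e_i$ and 0 elsewhere. This is a single layer of $O(w_d)$ gates.

*Fourth step: σ-neurons.* Choose $x_0$ such that σ is $C^2$ near $x_0$ and $\sigma'(x_0)\sigma''(x_0)\ne0$. As $\tau\downarrow0$,
$$\frac{\sigma(x_0+\tau x)-\sigma(x_0)}{\tau\sigma'(x_0)}\to x,\qquad \frac{\sigma(x_0+\tau x)+\sigma(x_0-\tau x)-2\sigma(x_0)}{\tau^2\sigma''(x_0)}\to x^2$$
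uniformly on bounded sets, and $\sigma(x/\tau)\to H(x)$ uniformly on $|x|\ge\alpha/2$.

Replace each gate accordingly by one or two neurons, absorbing the outer affine maps into the next layer. Choose $y$ so that these affine maps return the state of nil. On $K'$ all exact gate inputs are bounded, and the unfolded network has at most $LT$ layers. Induction over these layers shows that the simulated values converge to the exact ones uniformly on $K'$.

For small τ we thus have an affine map $R$ such that $R(\tilde g_y(t))$ is within α/2 of the exact registers for all $t\in K'$. By (∗) and the third step, codes of trees in different cells have distance at least $\gamma=\alpha/\mathrm{Lip}(R)$.

*Fifth step: the output.* Pick a tree $t^*$ in each cell, and put $h_0(\tilde g_y(t))=f(t^*)$ for all $t$ in that cell. This is well defined and has Lipschitz constant at most $2\max|f(t^*)|/\gamma$. Extend it coordinatewise to $\mathbb R^l$ with the same constant.

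Networks with one hidden layer and a locally Riemann integrable, nonpolynomial activation approximate continuous functions uniformly on compact sets [7]. This applies to σ. Choose $h$ within ε/2 of $h_0$ on $[0,1]^l\cup\{y\}$. The error on $K'$ is then at most ε.

*Last step: the magnitude.* Make the additional assumptions, and call a number *moderate* if its modulus is at most $\exp((k^Tw_d)^{O(1)})$. We have $\ln(1/\varepsilon)\le\ln Q\le w_d$ and $\ln M\le mw_d$. Hence $1/\alpha$, $G$ and all weights and biases of the gate network are moderate.

Each layer at most squares a bound on the values and multiplies it by a moderate factor. Since $2^{LT}\le(k^T)^{L_0}$, all exact values are moderate. As long as the errors at gate inputs stay below α/2, each layer amplifies them by at most a moderate factor, and so do all $LT$ layers together.

For sgd and $x_0=1$, the three replacements have errors $O(\tau x^2)$, $O(\tau|x|^3)$ and $O(\tau/|x|)$. Therefore a moderate $1/\tau$ suffices, and the weights of $g$ and $\mathrm{Lip}(h_0)$ are moderate. Finally, mollify $h_0$, which does not increase its Lipschitz constant. Sigmoidal networks with one hidden layer approximate smooth functions in the $C^1$ norm on compact sets [6]. So we can take $\mathrm{Lip}(h)\le\mathrm{Lip}(h_0)+1$ on $[0,1]^l$. □

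For $d=1$, part (a) gives the conclusion of [5, Theorem 2] with encoding dimension 1. As there, the limits of σ are needed only in the first layer, and $h$ may use any activation covered by [7]. A longer delay makes the network much smaller:

**Corollary 4** *For every admissible activation, the recursive part can be a single layer of*
$$O\Big(\sqrt{\ln q}\;\exp\sqrt{2\ln k\,\ln q}\Big)$$
*neurons. For $f\in\mathcal F$ this holds with $q=\lceil8/\varepsilon\rceil$, independently of $P$, δ and the height.*

**Proof:** Let $s=\sqrt{2\log_kq}$ and $d=\lceil s\rceil$. Both $k^{(d-1)/2}$ and $q^{1/d}$ are at most $k^{s/2}$, so $w_d\le(s+1+k)k^s$. Apply Theorem 3(b). □

## 4. Approximation with limited resources

The topological lower bound of [5] concerns the maximum norm and fails once a set of small probability may be discarded. An analytic map into a lower dimension is never injective on a set of positive volume [1], but we need a quantitative statement about approximate recovery. The first lemma provides one: the directions which the encoder neglects must change often. Inequalities between derivatives below hold almost everywhere.

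**Lemma 5** *Let $N\ge2l$, and let $E:[0,1]^N\to\mathbb R^l$ be Lipschitz with Jacobian $J$. Let $\varphi_1,\dots,\varphi_N$ be real functions on its range with Lipschitz constant at most $\Lambda>0$. Assume that the sets $X_i=\{x:|x_i-\varphi_i(E(x))|>\varepsilon\}$ have average volume at most $1/8$. Let Π be a matrix function which almost everywhere equals*
$$(I+16\Lambda^2J^{\mathsf T}J)^{-1}.$$
*If its entries lie in $[-1,1]$ and have total variation at most $V$ on each segment parallel to an axis, then $1/\varepsilon\le8N(V+2)$.*

**Proof:** At least $N-l$ eigenvalues of Π equal 1 and the others lie in $(0,1]$. Thus $\operatorname{tr}\Pi\ge N/2$ and $0\le\Pi_{ii}\le1$. The Euclidean operator norm of $J\Pi$ is at most $\max_{s\ge0}s/(1+16\Lambda^2s^2)=1/(8\Lambda)$. Hence the derivative of $\varphi_i\circ E$ along the $i$th column of Π has modulus at most 1/8.

Choose a $C^1$ function ψ with $|\psi|\le2\varepsilon$, $0\le\psi'\le1$, and $\psi'=1$ on $[-\varepsilon,\varepsilon]$. For $u_i(x)=\psi(x_i-\varphi_i(E(x)))$ we obtain
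$$\sum_j\Pi_{ji}\,\partial_ju_i\ge\Pi_{ii}-1_{X_i}-\tfrac18 .$$
Summing over $i$ and integrating gives $\sum_{i,j}\int\Pi_{ji}\,\partial_ju_i\ge N/4$. Integration by parts in $x_j$ bounds each of these $N^2$ integrals by $2\varepsilon(V+2)$. □

To bound $V$ for the sigmoid, we cut a segment into pieces on which all neurons have bounded complex extensions, in the spirit of analytic reparametrization [16]. For an interval $I=[x-r,x+r]$, let $I^*$ be the open complex disc with center $x$ and radius $4r$. Note that $I_1\subset I$ implies $I_1^*\subset I^*$.

**Lemma 6** *Let $u$ be holomorphic on $I^*$ and real at real points, with $|u(z)-u(z')|\le M$ on $I^*$ for some $M\ge3$. Then $I$ can be cut into $O(\ln^3M)$ intervals $I_1$ such that $\mathrm{sgd}\circ u$ is holomorphic and of modulus at most 2 on each $I_1^*$.*

**Proof:** We may take $I=[-1,1]$. Put $v=u-\mathrm i$. For $x\in I$ we have $|v(x)|\ge1$, so $|v/v(x)|\le1+M$ on $I^*$. By Jensen's formula, the set $Z$ of zeros of $v$ in $|z|\le2$ has at most $\log_2(1+M)$ elements. Let $\rho(x)=\min(1,\operatorname{dist}(x,Z))$. Schwarz's lemma gives $|v(z)-v(x)|\le M|z-x|$ for $|z-x|<1$, whence $\rho(x)\ge1/M$.

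On $|z-x|<\rho(x)$, the function $\log(v(z)/v(x))$ is holomorphic, vanishes at $x$, and has real part at most $\ln(1+M)$. Put $\kappa=1/(40\ln(1+M))$. For $|z-x|\le4\kappa\rho(x)$, the Borel–Carathéodory inequality bounds its modulus by $8\kappa\ln(1+M)/(1-4\kappa)\le1/4$. For these $z$ it follows that
$$|u(z)-u(x)|\le(|u(x)|+1)/3 .$$
If $|u(x)|\le2$, then $|\operatorname{Im}u(z)|\le1$. Otherwise $|\operatorname{Re}u(z)|\ge1$. In both cases $|1+e^{-u(z)}|\ge1/2$. So $[x-r,x+r]$ has the required property whenever $r\le\kappa\rho(x)$.

Starting from $I$, bisect every interval which violates this inequality. The process ends after $O(\ln M)$ generations. A generation with $r>\kappa$ has at most $1/\kappa$ intervals. In any other generation, the centers of the bisected intervals are at least $2r$ apart and lie within $r/\kappa$ of $Z$. There are at most $|Z|(1/\kappa+1)=O(\ln^2M)$ of them. □

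As in [5, Theorem 4], the hard function looks up a leaf. Let $t=a(t_1,\dots,t_k)$. Suppose that $t_2$ is a path whose last node has address $u$ in $t_2$, and that $t_1$ has a node at address $u$. Then $f^*(t)$ is the first coefficient of that node of $t_1$. In all other cases $f^*(t)=0$. The choice depends only on the structure, so $f^*\in\mathcal F$.

For $N=k^D$ and $x\in[0,1]^N$, let $t(x)$ be the complete tree of height $D+1$ with leaf labels $(x_i,0,\dots,0)$. Under the distribution $P_D$, we take $t_1=t(x)$ with $x$ uniform, and $t_2$ is the path to an independent, uniformly chosen leaf address. All other labels are 0, and $t_3,\dots,t_k$ are nil. These trees have height $D+2$.

**Theorem 7** *Let $l\le w$, and let $D$ be minimal with $k^D\ge2l$. Consider a folding network with encoding dimension at most $l$ whose recursive part has at most $w$ neurons in $L$ layers. Suppose that $P_D(|f^*-h\circ\tilde g_y|>\varepsilon)\le1/8$.*

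*(a) If $\sigma=\mathrm{sgd}$ and the magnitude is $W$, then $\ln(1/\varepsilon)\le C\,L\ln(2l)\ln(2w\ln W)$.*

*(b) If σ is continuous and piecewise polynomial with finitely many pieces, then $\ln(1/\varepsilon)\le C\,L^2\ln(2l)\ln(2w)$, for arbitrary weights.*

*(c) If $\sigma=\mathrm{sgd}$, then $\ln(1/\varepsilon)\le C\,(w\ln(2l))^2$, for arbitrary weights.*

*Here $C$ depends only on $k$ and σ.*

**Proof:** Put $N=k^D\le2kl$ and $E(x)=\tilde g_y(t(x))$. Let $z_i$ be the code of the path to leaf $i$, and let $\varphi_i(z)=h(g(0,z,z_i,y,\dots,y))$. These maps are Lipschitz on the range of $E$, and in (a) we may take $\Lambda=W(wW)^L$. By Lemma 5 it suffices to bound $V$.

Define $J$ everywhere by the chain rule, using right derivatives of σ in (b). This is the Jacobian almost everywhere. Indeed, on each of the finitely many sets where every neuron uses a fixed piece of σ, the map $E$ agrees with a polynomial map with Jacobian $J$. Lipschitz maps have equal derivatives almost everywhere on a set where they agree.

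Put $p=L(D+1)=O(L\ln(2l))$. Each entry of $J$ is a sum of at most $w^p$ products of $p$ weights and $p$ values of σ′. By Cramer's rule, $\Pi_{ij}=F_{ij}/F$, where $F=\det(I+16\Lambda^2J^{\mathsf T}J)\ge1$ and $F_{ij}$ is a cofactor.

Fix a segment parallel to an axis. Along it, only the neurons in the $D+1$ copies of $g$ between one leaf and the root of $t(x)$ vary. They form $p$ layers of at most $w$ neurons.

(a) Apply Lemma 6 layer by layer. If the varying outputs of one layer are holomorphic and bounded by 2 on $I^*$, then the inputs of the neurons in the next layer satisfy the lemma with $M=4wW$. The same holds for the first layer with $I=[0,1]$. Taking common refinements, we cut the segment into at most $(C_1w\ln^3(wW))^p$ intervals $I$ such that all varying outputs are holomorphic and bounded by 2 on $I^*$.

Fix such an interval and parametrize it by $[-1,1]$. Since $\mathrm{sgd}'=\mathrm{sgd}\,(1-\mathrm{sgd})$, the entries of $J$ extend holomorphically to $I^*$ with modulus at most $(6wW)^p$. So $F$ and $F_{ij}$ are bounded there by some $Y\ge3$ with $\ln Y=O(Np\ln(wW))$. By Cauchy's estimate, $\Phi=F_{ij}'F-F_{ij}F'$ is bounded by $4Y^2$ on $|z|\le7/2$.

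If $|\Phi|\le1$ on $I$, then $\Pi_{ij}$ has variation at most 2 on $I$, because $\Pi_{ij}'=\Phi/F^2$. Otherwise, choose $x\in I$ with $|\Phi(x)|>1$. Jensen's formula on the discs of radii 2 and 5/2 about $x$ shows that Φ has $O(\ln Y)$ zeros in $I$. Between them $\Pi_{ij}$ is monotone, so its variation on $I$ is $O(\ln Y)$. Altogether $\ln(V+2)=O(p\ln(2w\ln W))$.

(b) We count pieces as in [15]. Let σ have $b$ breakpoints and degree at most Δ, where $\Delta\ge2$. On each interval produced by the earlier layers, the input of a neuron is a polynomial of degree at most $\Delta^p$. It is either constant or meets the breakpoints at most $b\Delta^p$ times.

We thus obtain at most $(1+bw\Delta^p)^p$ open intervals on which the entries of $J$ are polynomials of degree at most $p\Delta^p$. On each of them $\Pi_{ij}$ is a rational function with $O(Np\Delta^p)$ monotone pieces. Every endpoint adds at most 4 to the variation. Hence $\ln(V+2)=O(p\ln(2w)+p^2)$, which suffices because $l\le w$.

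(c) We use Pfaffian functions as in [9]. Order the varying outputs $o_1,\dots,o_r$ by layers, where $r\le w(D+1)$. Each derivative $o_\nu'$ is a polynomial of degree at most $a=2p$ in $o_1,\dots,o_\nu$. For such a chain of analytic functions on $\mathbb R$, Khovanskii's theorem [4, 10] states that a polynomial of degree at most $b$ in the chain has at most $2^{r(r-1)/2}\,b\,(a+b)^r$ simple real zeros.

Apply this to $F_{ij}-cF$ with $b=4pN$. For all but finitely many $c$, all its zeros on the segment are simple. The variation of $\Pi_{ij}$ is the integral of their number over $c\in[-1,1]$. Since $p\le w(D+1)$ and $N\le2kw$, we get $\ln(V+2)=O(w^2(D+1)^2)$. □

By (c), no sigmoidal recursive part of fixed size is universal. In particular, the unbounded encoding dimension which appears in [5] when the hidden layers are removed cannot be avoided.

We now compare (a) and (b) with Theorem 3. Call a pair $l\le w$ **sufficient** for ε if the following holds for every $T\ge1$, every $f\in\mathcal F$, and every $P$ on the trees of height at most $T$ in the domain of $f$: some network with encoding dimension at most $l$, and with at most $w$ neurons in at most $L_0$ layers in $g$, satisfies $P(|f-h\circ\tilde g_y|>\varepsilon)<\varepsilon$.

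For the sigmoid we also require $\ln W\le(k^Tw)^A$, with any fixed $A\ge A_0$. This says that the bit length of $W$ is polynomial in the size of the network unfolded on a complete tree of height $T$.

**Corollary 8** *Let σ be the sigmoid or an admissible, continuous, piecewise polynomial function with finitely many pieces. There are constants $c,C>0$, depending only on $k,m,\sigma,A$, such that for all small ε and all $l\le w$,*
$$\ln(2l)\ln(2w)\ge C\ln\tfrac1\varepsilon\ \Longrightarrow\ (l,w)\text{ is sufficient}\ \Longrightarrow\ \ln(2l)\ln(2w)\ge c\ln\tfrac1\varepsilon .$$
*The least sufficient number of neurons is $\exp\Theta(\sqrt{\ln(1/\varepsilon)})$, whether or not hidden layers are allowed.*

**Proof:** The second implication is Theorem 7(a) or (b). For the sigmoid, note that $T=D+2$ gives $k^T\le2k^3l$, so $\ln\ln W=O(\ln(2w))$.

For the first implication, take $d$ maximal with $l_d\le\min(l,w^{1/4})$. Since $l_d\ge k^{d-2}$ and $l_{d+1}\le mk^d$, we have $k^d=O(w^{1/4})$ and $d\ge c'\ln(2l)$ for a constant $c'>0$. If $C$ is large, the hypothesis gives $q^{1/d}\le(2w)^{1/4}$ for $q=\lceil8/\varepsilon\rceil$. Hence $w_d=O(w^{1/2})$. The hypothesis also forces $w\to\infty$ as $\varepsilon\to0$, so the network of Theorem 3(a) meets all requirements.

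The last assertion follows from $l\le w$ and Corollary 4. □

For the semilinear activation $\max(0,\min(1,x))$, which is not admissible, we can also determine the constant in the exponent. It is the one of Corollary 4.

**Theorem 9** *Let σ be semilinear, ε small, $s=\sqrt{2\log_k(1/\varepsilon)}$, and $T\ge2s+2$. Consider the least $l$ such that recursive parts with $l$ neurons and no hidden layer achieve $P(|f-h\circ\tilde g_y|>\varepsilon)<\varepsilon$ for all $f\in\mathcal F$ and all $P$ on height at most $T$. This number is $\Omega(k^s)$ and $O(sk^s+T)$.*

**Proof:** For the upper bound, replace the third step of Theorem 3 by $T$ registers which vanish at nil and satisfy
$$c_0(t)=1+\beta(t),\qquad c_j(t)=\sum_{i=1}^k(M+1)^{(i-1)k^{j-1}}c_{j-1}(t_i)\quad(0<j<T).$$
The integer $c_j$ lists level $j$ of $t^\circ$ in base $M+1$. Only identity and threshold gates occur, and the fourth step simulates them with $x_0=1/2$. Choose $d$ as in Corollary 4.

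For the lower bound we may assume $l\le k^s$. Use $f^*$ and $P_D$ with $D=T-2$, so that $N=k^D\ge l\ln(1/\varepsilon)$. Define $E$ and $\varphi_i$ as in Theorem 7.

We count the regions on which $E$ is affine by hyperplane arrangements, as in [12]. There are $N/k^j$ nodes at distance $j$ from the leaves. Once the pieces used at lower nodes are fixed, each of these nodes cuts its $k^j$ variables by at most $2l$ hyperplanes. This gives at most $(2el/k^j)^{k^j}$ parts if $k^j\le2l$, and at most $4^l$ parts otherwise. Up to a null set, the cube therefore splits into $\mathcal R$ regions, where
$$\frac{\ln\mathcal R}N\le\sum_{k^j\le2l}\ln\frac{2el}{k^j}+\sum_{k^j>2l}\frac{l\ln4}{k^j}\le\frac{\ln^2l}{2\ln k}+O(\ln(2l)).$$

Call $i$ correct at $x$ if $|x_i-\varphi_i(E(x))|\le\varepsilon$. By Markov's inequality, at least $(1-2\varepsilon)N$ indices are correct on a set of volume at least 1/2.

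Fix a region and a set $S$ of at least $(1-2\varepsilon)N$ indices. The kernel of the linear part of $E$ contains a subspace $U$ of vectors supported on $S$, of dimension $\nu=\lceil(1-2\varepsilon)N\rceil-l\ge N/2$. On a translate of $U$, the points of the region at which all of $S$ is correct lie in a Euclidean ball of radius $\varepsilon\sqrt N$. Their ν-dimensional volume is at most $(2\pi eN/\nu)^{\nu/2}\varepsilon^\nu\le(6\varepsilon)^\nu$. The projection of the cube onto $U^\perp$ is a sum of $N$ segments of length at most 1, so its volume is at most $2^N$.

Fubini's theorem and summation over all regions and all $S$ give $1/2\le\mathcal R\,4^N(6\varepsilon)^\nu$. Since $\nu/N\ge1-2\varepsilon-1/\ln(1/\varepsilon)$, we conclude that
$$\ln(1/\varepsilon)\le\frac{\ln^2l}{2\ln k}+O(\ln(2l)),$$
and hence $\ln l\ge s\ln k-O(1)$. □

## 5. Conclusion

For approximation in probability, the height of the inputs need not enter the size of the recursive part. What matters is the precision to which the labels must be read. The number of bits per label which a folding network can retain is of the order of $\ln(2l)\ln(2w)$. A bounded encoding dimension therefore forces a size polynomial in 1/ε, while the best choice gives $\exp\Theta(\sqrt{\ln(1/\varepsilon)})$ and needs no hidden layer.

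Two questions remain open. For admissible activations we have not determined the constant in the exponent. For sigmoidal networks of unrestricted magnitude, Theorem 7(c) shows that the size is unbounded, but it does not match Corollary 4.
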